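# MEAN INTEGRATED SQUARE ERROR AND OPTIMAL COEFFICIENT OF A SEQUENTIAL DENSITY ESTIMATOR

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Let $X_1,X_2,\dots$ be independent observations from a square integrable density $f$ on $R^p$, and for a kernel $K$ write $K_h(x)=h^{-p}K(x/h)$. Isogai [6] studied the sequential estimator

$$f_0(x)=K(x),\qquad f_n(x)=(1-a_n)f_{n-1}(x)+a_nK_{h_n}(x-X_n)\tag{F}$$

with gains $a_n=a/n$, $\frac12<a\le1$. The case $a=1$ is due to Wolverton and Wagner [12] and Yamato [13]. For $h_n=n^{-r/p}$, $0<r<\frac12$, Isogai found that passing from $a=1$ to $a=1-r$ multiplies the asymptotic variance by $1-r^2$. But wider bandwidths also lower the variance, and both devices affect the bias. We therefore ask: *is a coefficient below 1 of any use when the bias is counted and every estimator is given its own best bandwidths?*

Earlier work suggests that it is not. Mokkadem, Pelletier and Slaoui [8], extending Hall and Patil [5], treat second order kernels and twice differentiable densities, with regularly varying gains and bandwidths. There $a=1$ minimizes the mean integrated square error (MISE), and the nonsequential Parzen–Rosenblatt estimator is better still. For less smooth densities, precise MISE asymptotics of nonsequential estimators were given by Watson and Leadbetter [10], Davis [4], van Eeden [9] and Cline and Hart [2]. Comte and Marie [3] give risk bounds for the case $a=1$, but such bounds do not decide a comparison of constants.

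We shall show that both conclusions can be reversed when the density is less smooth than the order of the kernel. Let $R_n$ be the MISE of $f_n$, and let $M(n)$ be the least MISE of the Parzen–Rosenblatt estimator with the same kernel.

For the Fourier (sinc) kernel we obtain exact results, valid for **every** square integrable density and **every** $n\ge2$. With a single sequence of bandwidths, Yamato's estimator has $R_n<M(n)$. It is in turn strictly improved by a recursion (F) whose gains satisfy

$$a_n<\frac1n,\qquad \sum_{m=1}^na_m-\frac12\log n\longrightarrow\infty .$$

At all $n$ simultaneously, this recursion is best among all convex combinations $\sum w_mK_{h_m}(x-X_m)$, sequential or not. Thus both ends of Isogai's range of coefficients arise from optimality.

Next we consider spherically symmetric kernels with Fourier transform bounded by 1, and densities whose spectral tail varies regularly with index $-2\lambda$, where $\lambda>0$ is below the order of the kernel. The exponential and Laplace densities with the normal kernel are examples. Put $r=p/(2\lambda+p)$. For $a_n=a/n$ with $a>(1-r)/2$ we determine

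$$e(a)=\inf_{\{h_n\}}\ \limsup_{n\to\infty}R_n/M(n),$$

where the infimum is over all positive sequences, monotone or not. **Every minimizer of $e(a)$ is strictly less than 1.** If the Fourier transform of $K$ is radially nonincreasing, every minimizer lies in $[1-r/2,1)$. For the normal kernel and a certain gamma density we have $e(2/3)<1<e(1)$, so Isogai's modification turns a loss against the nonsequential estimator into a gain.

All gains and bandwidths are nonrandom and may depend on $f$, as the bandwidth in $M(n)$ does. We do not treat their selection from data. In our examples the improvements amount to at most several per cent.

Section 2 contains the notation and a lemma on the bias. Section 3 treats the Fourier kernel. In section 4 we compute $e(a)$, locate the optimal coefficient and give examples.

## 2. Preliminaries and auxiliary results.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ norm and $\hat g$ for the Fourier transform of $g$. The letters $C,C_1,\dots$ denote positive constants.

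The kernel belongs to $L^2(R^p)$ and has $\hat K(\omega)=1-D(|\omega|)$. The following two conditions are always assumed:

(K1) $0\le D\le2$, $D$ is continuous outside a finite set, and $D(u)\to1$ as $u\to\infty$;

(K2) $D(u)=O(u^k)$ as $u\to0$, for some $k>0$.

Where stated, we also use

(K3) $D$ is nondecreasing.

Every spherically symmetric density in $L^2$ with finite second moments satisfies (K1) and (K2) with $k=2$. The normal kernel also satisfies (K3). The *Fourier kernel* is given by $D=1_{(1,\infty)}$; for $p=1$ it is $\sin x/(\pi x)$. Unlike the kernels in [6] it is not integrable, but it satisfies (K1)–(K3) for every $k$.

Let $\mu$ be the image of $(2\pi)^{-p}|\hat f(\omega)|^2d\omega$ under $\omega\mapsto|\omega|$, and let $T(u)=\mu((u,\infty))$. Put

$$B(h,h')=\langle K_h*f-f,\,K_{h'}*f-f\rangle=\int D(hu)D(h'u)\,\mu(du)\ge0,\qquad B(h)=B(h,h),$$

$$V(h)=h^{-p}\|K\|^2-\|K_h*f\|^2,\qquad M(t)=\inf_{h>0}\{V(h)/t+B(h)\}\quad(t>0).$$

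Note that $\|K_h*f\|\le\|f\|$. We call $h$ *$t$-optimal* if it attains the infimum $M(t)$.

With $Y_m=K_{h_m}(\cdot-X_m)-f$, the recursion (F) gives

$$f_n-f=\beta_{0n}(K-f)+\sum_{m=1}^nw_{mn}Y_m,\qquad \beta_{mn}=\prod_{j=m+1}^n(1-a_j),\quad w_{mn}=a_m\beta_{mn}.$$

By independence, for any real $w_1,\dots,w_n$,

$$E\Big\|\sum_m w_mY_m\Big\|^2=\sum_mw_m^2V(h_m)+\sum_{m,l}w_mw_lB(h_m,h_l).\tag{2.0.1}$$

Our asymptotic formulas concern a rough case and a smooth case:

(R) $T$ varies regularly at infinity with index $-2\lambda$, where $0<\lambda<k$.

(S) $\int u^{2k}\mu(du)<\infty$, $D$ is positive and continuous on $(0,\infty)$, and $D(u)/u^k$ has a positive limit at 0. In this case we put $\lambda=k$.

In either case let

$$r=\frac p{2\lambda+p},\qquad \rho=\frac{1-r}2=\frac{\lambda r}p .$$

REMARK. Let $p=1$. Suppose that $f$ has finitely many jumps $d_j$, at least one, at points $x_j$, and is absolutely continuous between them with integrable derivative. Then $|\omega\hat f(\omega)|=|\sum d_je^{i\omega x_j}|+o(1)$. Hence $T(u)\sim\sum d_j^2/(\pi u)$ and $\lambda=\frac12$. The Laplace density has $\lambda=\frac32$. A general $\lambda$ is realized by the gamma density of shape $\lambda+\frac12$, for which $|\hat f(\omega)|^2=(1+\omega^2)^{-\lambda-1/2}$.

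Under (R), let $\Lambda$ be the multiple of $u^{-2\lambda-1}du$ for which $\int D^2d\Lambda=1$, and let $D_s=D(s\,\cdot)\in L^2(\Lambda)$. Under (S), let $D_s=s^k\in R$. In both cases $s\mapsto D_s$ is a continuous map of $(0,\infty)$ into a Hilbert space, and $c(s,s')=\langle D_s,D_{s'}\rangle$ satisfies

$$c(1,1)=1,\qquad c(ts,ts')=t^{2\lambda}c(s,s'),\qquad 0\le c(s,s')\le(ss')^\lambda .\tag{2.0.2}$$

The next proposition is taken from [1, Theorems 1.5.2, 1.5.11 and 1.5.12].

**PROPOSITION 2.1.** *Let $\psi$ vary regularly at infinity with index $\kappa$.*

(a) *$\psi(st)/\psi(t)\to s^\kappa$ locally uniformly in $s>0$.*

(b) *If $\kappa>-1$ and $t_0$ is large, then $\int_{t_0}^t\psi\sim t\psi(t)/(\kappa+1)$. The same then holds for sums.*

(c) *If $\kappa>0$, then $\psi$ has an asymptotic inverse, which varies regularly with index $1/\kappa$.*

**LEMMA 2.2.** *Assume (R) or (S).*

(i) *As $h\to0$, $B(sh,s'h)/B(h)\to c(s,s')$ locally uniformly in $s,s'>0$.*

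(ii) *There is $C_1$ such that, for all small $h$, $B(h',h'')\ge C_1B(h)$ whenever $h',h''\ge h$.*

(iii) *There is a function $b(t)$, regularly varying with index $-r/p$, such that*

$$\|K\|^2/(t\,b(t)^p)\sim(1-r)M(t),\qquad B(b(t))\sim rM(t)\qquad\text{as }t\to\infty .$$

*In particular $M$ varies regularly with index $-2\rho$. Any $t$-optimal bandwidth is asymptotic to $b(t)$.*

PROOF. Let $s_h\to s$ and $s'_h\to s'$. Under (R), put $\mu_h(A)=\mu(A/h)/T(1/h)$. On each $[\varepsilon,\infty)$ these measures converge weakly to $2\lambda u^{-2\lambda-1}du$. Near the origin, Proposition 2.1(b) gives

$$\int_0^\varepsilon u^{2k}\mu_h(du)\le\frac{2kh^{2k}}{T(1/h)}\int_0^{\varepsilon/h}u^{2k-1}T(u)\,du\longrightarrow\frac k{k-\lambda}\,\varepsilon^{2(k-\lambda)} .$$

The functions $D(s_hu)D(s'_hu)$ are bounded by $C\min(1,u^{2k})$ and converge locally uniformly outside a finite set. Hence $B(s_hh,s'_hh)/T(1/h)\to C_2c(s,s')$, which gives (i). If $D\ge\frac12$ on $(u_0,\infty)$, then $B(h',h'')\ge T(u_0/h)/4$, which gives (ii).

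Under (S), dominated convergence shows that $B(s_hh,s'_hh)/h^{2k}\to C_3(ss')^k$, which gives (i). Also $D(u)$ lies between two positive multiples of the nondecreasing function $\min(1,u^k)$, which gives (ii).

By (i), $B$ varies regularly at 0 with index $2\lambda$. Proposition 2.1(c) provides $b=b(t)$, of index $-r/p$, with $tb^pB(b)\to\|K\|^2r/(1-r)$. Then, locally uniformly in $s$,

$$\frac{V(sb)/t+B(sb)}{B(b)/r}\longrightarrow(1-r)s^{-p}+rs^{2\lambda}.$$

The limit has minimum 1, attained only at $s=1$. The left side is at least $(1-r)L^p+o(1)$ for $s\le1/L$. By (ii) it is at least $C_1rL^{2\lambda}+o(1)$ for $s\ge L$. Taking $L$ large proves (iii). ∎

## 3. Exact optimality for the Fourier kernel.

In this section $K$ is the Fourier kernel, and $f$ is an arbitrary square integrable density unless otherwise stated. Then $B(h)=T(1/h)$ is continuous and nondecreasing, and

$$B(h,h')=B(\min(h,h')).\tag{3.0.1}$$

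The function $V(h)=(2\pi)^{-p}\int_{|\omega|\le1/h}(1-|\hat f|^2)\,d\omega$ is positive, continuous and strictly decreasing. Put

$$\phi(t)=tM(t)=\inf_h\{V(h)+tB(h)\}.$$

**LEMMA 3.1.** *For each $t>0$ a $t$-optimal bandwidth exists, and $M(t)<\|f\|^2$. If $h$ is $t$-optimal, $h'$ is $t'$-optimal and $t<t'$, then $h'<h$. The function $\phi$ is nondecreasing and strictly concave.*

PROOF. Let $P(u)$ be the mean of $|\hat f|^2$ over the sphere of radius $u$. It is continuous, with $P(0)=1$ and $P(\infty)=0$, and

$$V(h)+tB(h)=t\|f\|^2+C\int_0^{1/h}\{1-(1+t)P(u)\}u^{p-1}du .$$

So the infimum is attained and is less than $t\|f\|^2$. Every minimizer satisfies $P(1/h)=1/(1+t)$, a condition that goes back to Davis [4]. Consequently no bandwidth is optimal for two values of $t$.

Adding the strict inequalities

$$V(h)+tB(h)<V(h')+tB(h'),\qquad V(h')+t'B(h')<V(h)+t'B(h)$$

gives $B(h')<B(h)$, so $h'<h$. Finally, $\phi$ is a minimum of nondecreasing affine functions, each of which meets it at most once. ∎

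**THEOREM 3.2.** *Let $K$ be the Fourier kernel and $a_n=1/n$. If $h_m$ is $(2m-1)$-optimal for every $m$, then this sequence minimizes $R_n$ over all bandwidth sequences, for all $n$ at once. The minimum is*

$$\hat R_n=\frac1{n^2}\sum_{m=1}^n(2m-1)M(2m-1),\tag{3.2.1}$$

*and*

$$\tfrac34M(n)\le\hat R_n<M(n)\qquad\text{for all }n\ge2.\tag{3.2.2}$$

PROOF. The risk $R_n$ is symmetric in $h_1,\dots,h_n$, so for a lower bound we may suppose that $h_1\ge\dots\ge h_n$. By (2.0.1) and (3.0.1),

$$n^2R_n=\sum_{m=1}^n\{V(h_m)+(2m-1)B(h_m)\}\ge\sum_{m=1}^n\phi(2m-1).$$

The proposed sequence decreases by Lemma 3.1, so it gives equality.

The numbers $1,3,\dots,2n-1$ have mean $n$. Strict concavity of $\phi$ therefore gives $n^2\hat R_n<n\phi(n)$, the upper bound in (3.2.2). For the lower bound, note that $\phi(t)\ge\phi(n)\min(1,t/n)$. By concavity, the mean of $\min(1,(2m-1)/n)$ over $m\le n$ is at least $\frac12\int_0^2\min(1,u)\,du=\frac34$. ∎

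We now allow arbitrary gains. Let $R_n^*$ be the infimum of the MISE of $\sum_{m=1}^nw_mK_{h_m}(x-X_m)$ over all $h_m>0$ and all $w_m\ge0$ with sum 1. These may be chosen afresh for each $n$.

**THEOREM 3.3.** *Let $K$ be the Fourier kernel. There are sequences $\{a_n\}$ and $\{h_n\}$, with $a_1=1$ and each $h_n$ being $(2/a_n-1)$-optimal, for which (F) has $R_n=R_n^*$ for all $n\ge1$. They satisfy*

$$1/a_{n+1}>1/a_n+1\qquad\text{for all }n\ge1,\tag{3.3.1}$$

*so that $a_n<1/n$ for $n\ge2$, and*

$$\sum_{m=1}^na_m-\tfrac12\log n\longrightarrow\infty .\tag{3.3.2}$$

*Moreover $R_n^*<\hat R_n<M(n)$ for all $n\ge2$.*

PROOF. Put

$$U(z,g,h)=(1-g)^2z+g^2V(h)+g(2-g)B(h).$$

If $a_1=1$ and the bandwidths are nonincreasing, then (2.0.1) and (3.0.1) give

$$R_1=V(h_1)+B(h_1),\qquad R_n=U(R_{n-1},a_n,h_n).\tag{3.3.3}$$

We shall minimize step by step, ignoring the monotonicity of the bandwidths, and verify it afterwards.

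Let $0<z<\|f\|^2$ and $y=z-B(h)$. Then $U=B(h)+(1-g)^2y+g^2V(h)$. If $y\le0$, this is at least $z$ for all $g\in[0,1]$. If $y>0$, its minimum is attained only at $g=y/(y+V(h))$, and equals

$$z-\frac{y^2}{y+V(h)}=B(h)+gV(h).\tag{3.3.4}$$

The function $y_+^2/(y_++V(h))$ is continuous in $h$. It is positive for small $h$, tends to 0 as $h\to0$, and vanishes for large $h$. Hence $U(z,\cdot,\cdot)$ attains its minimum. The minimum lies in $(0,z)$, and every minimizer has $y>0$ and $0<g<1$.

Take $a_1=1$, a 1-optimal $h_1$, and $z_1=M(1)$. For $n\ge2$ let $(a_n,h_n)$ be any minimizer of $U(z_{n-1},\cdot,\cdot)$, and let $z_n$ be the minimum. Since

$$U=(1-g)^2z+g^2\{V(h)+(2/g-1)B(h)\},$$

the bandwidth $h_n$ is $(2/a_n-1)$-optimal.

We first show that $R_n^*\ge z_n$. By continuity it suffices to consider positive weights. Permuting the pairs $(w_m,h_m)$ does not change (2.0.1), so we may arrange the bandwidths in nonincreasing order. The estimator is then produced by (F) with gains $w_m/(w_1+\dots+w_m)$. As $U$ is nondecreasing in $z$, induction on (3.3.3) shows that its MISE is at least $z_n$.

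We next prove (3.3.1). Fix $n$ and put

$$y=z_n-B(h_n),\quad y'=z_n-B(h_{n+1}),\quad \sigma=V(h_n)/y,\quad\sigma'=V(h_{n+1})/y' .$$

By (3.3.4), or directly when $n=1$, we have $y=a_nV(h_n)>0$. Also $y'>0$ and $a_{n+1}=y'/(y'+V(h_{n+1}))$. Thus

$$\sigma=1/a_n,\qquad\sigma'=1/a_{n+1}-1,$$

and we must show that $\sigma'>\sigma$. At step $n+1$ the bandwidth $h_{n+1}$ is at least as good as $h_n$. By (3.3.4) this means that

$$d':=z_n-z_{n+1}=\frac{y'}{\sigma'+1}\ge\frac y{\sigma+1}.\tag{3.3.5}$$

Case (i): $n=1$. Since $a_2<1$, the bandwidth $h_2$ is not 1-optimal. Hence $z_1<V(h_2)+B(h_2)$, that is, $\sigma'>1=\sigma$.

Case (ii): $n\ge2$. Put $d=z_{n-1}-z_n$. At step $n$ the bandwidth $h_n$ is at least as good as $h_{n+1}$, so

$$d=\frac{(y+d)^2}{y+d+\sigma y}\ge\frac{(y'+d)^2}{y'+d+\sigma'y'} .$$

This simplifies to

$$d(\sigma-1)=y,\qquad d(\sigma'-1)\ge y'.\tag{3.3.6}$$

From (3.3.5) and (3.3.6) we obtain

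$$\frac{\sigma-1}{\sigma+1}\le\frac{d'}d\le\frac{\sigma'-1}{\sigma'+1},$$

so $\sigma\le\sigma'$. Equality would force $y=y'$, hence $V(h_n)=V(h_{n+1})$ and $h_n=h_{n+1}$. This bandwidth would be optimal for both $2\sigma-1$ and $2\sigma+1$, contrary to Lemma 3.1.

This proves (3.3.1). By Lemma 3.1 the $h_n$ decrease, so (3.3.3) applies and $R_n=z_n=R_n^*$.

By Case (i), $g=\frac12$ is not part of any minimizer at step 2, so $z_2<\hat R_2$. If $z_{n-1}<\hat R_{n-1}$ and $h$ is $(2n-1)$-optimal, then

$$z_n\le U(z_{n-1},1/n,h)<U(\hat R_{n-1},1/n,h)=\hat R_n .$$

Hence $R_n^*<\hat R_n$ for all $n\ge2$.

It remains to prove (3.3.2). For $N>n$ we have $w_{n+1,N}/w_{nN}=\sigma/\sigma'$. By (3.3.5),

$$\frac{w_{n+1,N}^2V(h_{n+1})}{w_{nN}^2V(h_n)}=\frac{\sigma y'}{\sigma'y}\ge\frac{1+1/\sigma'}{1+1/\sigma}\ge\frac{1+a_{n+1}}{1+a_n}.$$

Multiplying these inequalities gives $w_{nN}^2V(h_n)\ge\frac12w_{1N}^2V(h_1)$ for all $n\le N$. Therefore

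$$\tfrac12Nw_{1N}^2V(h_1)\le R_N^*\le M(N)\longrightarrow0 .$$

Since $a_m\le1/m$, we have $\log w_{1N}=-\sum_{m\le N}a_m+O(1)$, and (3.3.2) follows. ∎

Under (R), the optimal gains are asymptotically of Isogai's form.

**COROLLARY 3.4.** *If (R) holds, the sequences of Theorem 3.3 satisfy*

$$na_n\longrightarrow1-\frac r2,\qquad \frac{R_n^*}{M(n)}\longrightarrow2^r\Big(1-\frac r2\Big)^{2-r}.$$

PROOF. Put $\tau_n=1/a_n\ge n$. By Lemma 2.2(iii),

$$B(h_n)\sim rM(2\tau_n),\qquad V(h_n)/\tau_n\sim2(1-r)M(2\tau_n).$$

Hence (3.3.4) and (3.3.6) give

$$z_n\sim(2-r)M(2\tau_n),\qquad \tau_n\log\frac{z_{n-1}}{z_n}\longrightarrow\frac{1-r}{1-r/2}.\tag{3.4.1}$$

By the first relation and Proposition 2.1(c), $\tau_n\sim\psi(1/z_n)$ for a regularly varying $\psi$ of index $1/(1-r)$. Since $z_{n-1}/z_n\to1$, the left side of the second relation is asymptotic to $\int_{1/z_{n-1}}^{1/z_n}\psi(u)\,du/u$. Summing over $n$ and using Proposition 2.1(b), we get

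$$(1-r)\tau_n\sim n(1-r)/(1-r/2).$$

This is the first assertion. The second follows from (3.4.1), because $M$ has index $r-1$. ∎

## 4. Asymptotic ratio of risks and optimal coefficient.

### 4.1. Asymptotic ratio of risks.

We return to a general kernel satisfying (K1) and (K2), and assume (R) or (S). Let $a_n=a/n$ with $a>\rho$. This covers the range of [6] and also all $a>1$. Put

$$v(a)=\frac{a^2}{2a+r-1},\qquad c_a(s,s')=a^2\int_0^1\!\!\int_0^1(tt')^{a-1}c(st^{-r/p},s't'^{-r/p})\,dt\,dt' .$$

Here $v(a)$ is the variance constant found in [6]. By (2.0.2), $c_a$ is finite and continuous. For a probability measure $\nu$ on $(0,\infty)$ let

$$I(\nu)=\int s^{-p}\nu(ds),\qquad Q(a,\nu)=\iint c_a(s,s')\,\nu(ds)\nu(ds').$$

The measure $\nu$ will record how often the ratios $h_n/b(n)$ take various values. Replacing a sequence by a measure to obtain a convex problem is a device familiar from optimal design [7].

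**THEOREM 4.1.** *Assume (R) or (S). For every $a>\rho$,*

$$e(a)=v(a)^{1-r}\min\{Q(a,\nu)^r:\ I(\nu)=1\}.\tag{4.1.1}$$

*The minimum is attained and is positive.*

PROOF. Put $J(\nu)=(1-r)v(a)I(\nu)+rQ(a,\nu)$. Dilating $\nu$ by $t$ multiplies $I$ by $t^{-p}$ and $Q$ by $t^{2\lambda}$. The minimum of $J$ over these dilations is $(v(a)I)^{1-r}Q^r$. So it suffices to show that $e(a)=\min J>0$.

By Lemma 2.2(i) and (ii), $c_a(s,s')\ge C_1L^{2\lambda}$ for $s,s'\ge L$. Hence

$$I(\nu)\ge L^p\nu((0,1/L]),\qquad Q(a,\nu)\ge C_1L^{2\lambda}\nu([L,\infty))^2 .$$

Thus the sets $\{J\le C\}$ are tight in $(0,\infty)$. As $J$ is positive and weakly lower semicontinuous, it attains a positive minimum.

Write $b_n=b(n)$ and $s_m=h_m/b_m$. Taking logarithms in the product $\beta_{mn}$ gives

$$|w_{mn}|\le Cm^{a-1}n^{-a},\qquad w_{mn}\sim\frac am\Big(\frac mn\Big)^a\quad\text{as }m\to\infty,\text{ uniformly in }n\ge m.\tag{4.1.2}$$

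Also $\beta_{0n}=O(n^{-a})$, and $n^{-a}=o(M(n)^{1/2})$. By the triangle inequality we may therefore replace $R_n$ by

$$\tilde R_n=E\Big\|\sum_{a<m\le n}w_{mn}Y_m\Big\|^2 .$$

All terms in the expansion (2.0.1) of $\tilde R_n$ are nonnegative. Put $t_m=m/n$. Lemma 2.2 gives

$$\frac{V(h_m)}{nM(n)}=(1-r)t_m^rs_m^{-p}+o(1),\qquad\frac{B(h_m,h_l)}{M(n)}=r\,c(s_mt_m^{-r/p},s_lt_l^{-r/p})+o(1),\tag{4.1.3}$$

uniformly while $(t_m,s_m)$ and $(t_l,s_l)$ stay in a compact subset of $(0,1]\times(0,\infty)$.

*Upper bound.* Let $\{s_m\}$ be periodic, and let $\nu$ be its distribution over one period. Then $V(h_m)=O(mM(m))$ and $B(h_m)=O(M(m))$. By (4.1.2) and Proposition 2.1(b),

$$E\Big\|\sum_{m\le\varepsilon n}w_{mn}Y_m\Big\|^2\le\sum_{m\le\varepsilon n}w_{mn}^2V(h_m)+\Big(\sum_{m\le\varepsilon n}|w_{mn}|B(h_m)^{1/2}\Big)^2\le(C\varepsilon^{2(a-\rho)}+o(1))M(n).$$

For the indices $m>\varepsilon n$, (4.1.2) and (4.1.3) turn (2.0.1) into Riemann sums. Letting $n\to\infty$ and then $\varepsilon\to0$, we obtain

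$$R_n/M(n)\longrightarrow J(\nu).\tag{4.1.4}$$

Now let $\nu$ be arbitrary. Conditioning it on $[1/L,L]$ multiplies $J$ by at most $\nu([1/L,L])^{-2}$. Among measures on $[1/L,L]$ the functional $J$ is weakly continuous, and the distributions of periodic sequences are dense. Hence $e(a)\le\min J$.

*Lower bound.* Let $\{h_m\}$ be any sequence with $\ell=\limsup\tilde R_n/M(n)<\infty$. Among the indices $n/2<m\le n$, suppose that $n\xi_n$ have $s_m<1/L$ and that $n\eta_n$ have $s_m>L$. For these indices and large $n$, we have $w_{mn}\ge C/n$ and $b_n/2\le b_m\le3b_n$. Keep only their terms in $\tilde R_n$ and use Lemma 2.2(ii). For large $n$ this gives

$$\tilde R_n/M(n)\ge C(\xi_nL^p+\eta_n^2L^{2\lambda}),$$

with $C$ independent of $L$.

Put $H_N=\sum_{m\le N}1/m$, and let $\nu_N$ assign mass $1/(mH_N)$ to $s_m$ for each $m\le N$. Summing over dyadic blocks, we find that the $\nu_N$-mass outside $[1/L,L]$ has upper limit at most $C(L^{-p}+L^{-\lambda})$. So along a subsequence $\nu_N$ converges weakly to a probability measure $\nu$ on $(0,\infty)$.

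Let $\chi$ be continuous with compact support in $(0,1]\times(0,\infty)$, with $0\le\chi\le1$. Put

$$G_1(t,s)=a^2t^{2a+r-1}s^{-p}\chi(t,s),\qquad G_2(t,s)=at^a\chi(t,s)D_{st^{-r/p}},$$

and $A_n[G]=\sum_{m\le n}m^{-1}G(m/n,s_m)$. Inserting factors $\chi(t_m,s_m)$ in the nonnegative terms of $\tilde R_n$ can only decrease them. Thus (4.1.2) and (4.1.3) give

$$\tilde R_n/M(n)\ge(1-r)A_n[G_1]+r\|A_n[G_2]\|^2+o(1).\tag{4.1.5}$$

For $G=G_1$ or $G_2$, along the subsequence,

$$\frac1{H_N}\sum_{n\le N}\frac{A_n[G]}n=\frac1{H_N}\sum_{m\le N}\frac1m\sum_{n=m}^N\frac{G(m/n,s_m)}n\longrightarrow\int\!\!\int_0^1G(t,s)\frac{dt}t\,\nu(ds).$$

Indeed, suppose that $\chi$ vanishes for $t\le\varepsilon$. The inner sum is bounded. For $m\le\varepsilon N$ it equals $\int_0^1G(t,s_m)\,dt/t+o(1)$ as $m\to\infty$, by uniform continuity. The remaining $m$ have total weight $O(1/H_N)$.

Average (4.1.5) in this way and use the convexity of $\|\cdot\|^2$. We obtain

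$$\ell\ge(1-r)\iint G_1\frac{dt}t\,d\nu+r\Big\|\iint G_2\frac{dt}t\,d\nu\Big\|^2 .$$

Finally let $\chi\uparrow1$. Since $c\ge0$, monotone convergence gives $\ell\ge J(\nu)$. ∎

Under (R) we shall use two further expressions for $Q$. Put $q=ap/r=a(2\lambda+p)$ and

$$\Phi(u)=a\int_0^1t^{a-1}D(t^{-r/p}u)\,dt=qu^q\int_u^\infty D(x)x^{-q-1}dx .$$

Then $c_a(s,s')=\int\Phi(su)\Phi(s'u)\Lambda(du)$, and the Schwarz inequality gives

$$Q(a,\nu)\,c_a(1,1)\ge\Big(\int c_a(1,s)\,\nu(ds)\Big)^2.\tag{4.1.6}$$

Next put $D^\nu(u)=\int D(su)\,\nu(ds)$. In the integral defining $Q$, use symmetry to restrict to $t'<t$, substitute $t'=ty^{1/a}$, and integrate out $t$ by homogeneity. The result is

$$Q(a,\nu)=\frac a{a-\rho}\int_0^1\!\!\int D^\nu(u)\,D^\nu(y^{-1/q}u)\,\Lambda(du)\,dy .\tag{4.1.7}$$

Define

$$e_0(a)=v(a)^{1-r}\Big(\frac a{a-\rho}\Big)^r=\frac{2^ra^{2-r}}{2a+r-1},\qquad e_1(a)=v(a)^{1-r}\Big(\frac a{a-\rho}\Big)^{2r}=\frac{4^ra^2}{(2a+r-1)^{1+r}} .$$

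Differentiation shows that $e_0'(a)$ has the sign of $a-(1-r/2)$, and that $e_1'(a)$ has the sign of $a-1$.

**COROLLARY 4.2.** (i) *Under (S), $e(a)=e_1(a)$ for all $a>\rho$.*

(ii) *Under (R) and (K3), for $\rho<a\le1$,*

$$e(a)=e_0(a)\Big(\int_0^1c(1,y^{-1/q})\,dy\Big)^r.\tag{4.2.1}$$

*In both cases the infimum defining $e(a)$ is attained by a constant multiple of $b(n)$.*

PROOF. By (4.1.1), (4.1.4) and (4.1.7), it suffices to show that the unit mass at 1 minimizes $Q$ subject to $I(\nu)=1$.

Under (S), $Q(a,\nu)=(a/(a-\rho))^2(\int s^kd\nu)^2$. Since $s^k$ is a convex function of $s^{-p}$, Jensen's inequality gives $\int s^kd\nu\ge1$.

Under (R) and (K3), $\Phi$ is continuous and nondecreasing, with $\Phi(0+)=0$. By Fubini's theorem,

$$c_a(1,s)=\int_0^\infty\Psi(y/s)\,d\Phi(y),\qquad\text{where }\Psi(x)=\int_x^\infty\Phi\,d\Lambda .$$

The derivative of $\Psi$ with respect to $x^p$ is $-C\Phi(x)x^{-2\lambda-p}$. This is nondecreasing, because $\Phi(x)x^{-q}$ is nonincreasing and $q\le2\lambda+p$ when $a\le1$. Hence $c_a(1,s)$ is a convex function of $s^{-p}$. Jensen's inequality gives $\int c_a(1,s)\,d\nu\ge c_a(1,1)$, and then (4.1.6) gives $Q(a,\nu)\ge c_a(1,1)$. ∎

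Under (S) the best coefficient is thus 1, with $e(1)=4^r/(1+r)^{1+r}$. For $k=2$ this is the constant of [8], here obtained without restrictions on the bandwidths.

### 4.2. Optimal choice of $a$.

In the rough case the conclusion is different.

**THEOREM 4.3.** *Let $K$ satisfy (K1) and (K2), and assume (R).*

(i) *The function $e$ is strictly increasing on $[1,\infty)$, and $e(a)<e(1)$ for all $a<1$ sufficiently close to 1.*

(ii) *It attains its minimum on $(\rho,\infty)$, and every minimizer $a^*$ satisfies $a^*<1$.*

(iii) *If (K3) also holds, then $e$ is strictly decreasing on $(\rho,1-r/2]$, so that*

$$\tfrac12<1-\tfrac r2\le a^*<1 .$$

PROOF. Write $\alpha=a-\rho$. For a given $\nu$, define on the real line

$$F(x)=e^{\rho x}D^\nu(e^{-rx/p}),\qquad E_\alpha(x)=e^{-\alpha x}1_{\{x>0\}},\qquad W_\alpha=E_\alpha*F .$$

The substitutions $u=e^{-rx/p}$ and $t=e^{-y}$ give

$$Q(a,\nu)=\int\Big(a\int_0^1t^{a-1}D^\nu(t^{-r/p}u)\,dt\Big)^2\Lambda(du)=Ca^2\int_{-\infty}^\infty W_\alpha(x)^2dx,$$

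where $C$ depends on neither $a$ nor $\nu$. For $0<\alpha'<\alpha$ we have $E_{\alpha'}=E_\alpha+(\alpha-\alpha')E_{\alpha'}*E_\alpha$. All functions being nonnegative, it follows that

$$W_{\alpha'}=W_\alpha+(\alpha-\alpha')E_{\alpha'}*W_\alpha .$$

So if $W_\alpha\in L^2$ for one $\alpha>0$, then this holds for all $\alpha>0$. Taking Fourier transforms then shows that $(\alpha^2+\xi^2)|\hat W_\alpha(\xi)|^2$ does not depend on $\alpha$. By Plancherel's theorem, for each $\nu$ with finite $Q$,

$$v(a)^{1-r}Q(a,\nu)^r=e_1(a)\,\theta_\nu(a),\qquad\theta_\nu(a)=\Big(\int\frac{\alpha^2}{\alpha^2+\xi^2}\,\zeta_\nu(\xi)\,d\xi\Big)^r,\tag{4.3.1}$$

where $\zeta_\nu\ge0$ does not depend on $a$ and is not almost everywhere zero. Differentiation under the integral sign is permitted, since

$$0\le\frac{\partial}{\partial\alpha}\frac{\alpha^2}{\alpha^2+\xi^2}=\frac{2\alpha\xi^2}{(\alpha^2+\xi^2)^2}\le\frac{2\alpha}{\alpha^2+\xi^2}.$$

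It gives $\theta_\nu'(a)>0$ for all $a>\rho$.

Fix $a\ge1$, and let $\nu$ attain the minimum in (4.1.1). Then

$$e(a')\le e_1(a')\theta_\nu(a')\qquad\text{for all }a'>\rho,$$

with equality at $a'=a$. The right side has a positive derivative at every $a'\ge1$, because $e_1'\ge0$ there. This proves both statements in (i).

By (4.3.1), each $\theta_\nu$ is nondecreasing and each $\alpha^{-2r}\theta_\nu$ is nonincreasing. Their infimum $e/e_1$ inherits both properties. Hence $e$ is continuous. For $a\le1$ we also get $e(a)\ge C\alpha^{2r}e_1(a)$, which tends to infinity as $a\downarrow\rho$ since $r<1$. Together with (i), this proves (ii).

Under (K3), $D^\nu$ is nondecreasing, so the double integral in (4.1.7) is nonincreasing in $a$. Hence $e/e_0$ is nonincreasing. As $e_0$ is strictly decreasing on $(\rho,1-r/2]$, (iii) follows. ∎

REMARK. Formula (4.3.1) explains the difference between the two cases. Under (S) the biases at different bandwidths are asymptotically proportional. The measure $\zeta_\nu(\xi)d\xi$ is then replaced by a point mass at 0, and $\theta_\nu$ is constant. Under (R) the biases point in different directions of $L^2$, so averaging them is of some benefit. A smaller coefficient averages over a wider range of bandwidths. Near $a=1$ this benefit is of first order, whereas the cost $e_1(a)-e_1(1)$ is of second order.

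**EXAMPLE 1 (Fourier kernel).** Assume (R). Here $c(1,s)=1$ for $s\ge1$, so $e=e_0$ on $(\rho,1]$. The optimal coefficient is exactly $1-r/2$, which shows that the lower bound in Theorem 4.3(iii) is attained. This coefficient corresponds to weights proportional to $h_m^{p/2}$, the weights of Wegman and Davies [11]; see [8].

Since $e_0(1-r/2)=2^r(1-r/2)^{2-r}$, Corollary 3.4 shows that Isogai's estimator with this coefficient is asymptotically best among all convex weights and all bandwidths. For $p=1$ and $\lambda=\frac12$ we have $e(1)\approx0.943$ and $e(3/4)\approx0.919$.

**EXAMPLE 2 (normal kernel).** Assume (R) with $0<\lambda<1$. From $\int_0^\infty(1-e^{-zu^2})u^{-2\lambda-1}du=Cz^\lambda$ we get

$$c(1,s)=\frac{1+s^{2\lambda}-(1+s^2)^\lambda}{2-2^\lambda}.$$

By (4.2.1), for $\rho<a\le1$,

$$e(a)=e_0(a)\Big(\frac{1-\kappa}{2-2^\lambda}\Big)^r,\qquad\kappa=q\int_0^1x^{q-1-2\lambda}\{(1+x^2)^\lambda-1\}\,dx .$$

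Take $p=1$ and the gamma density of shape $3/5$. Then $\lambda=1/10$, $r=5/6$ and $q=6a/5$. By concavity and Taylor's formula, for $0\le z\le1$,

$$(2^{0.1}-1)z\le(1+z)^{0.1}-1\le0.1z-0.045z^2+0.0285z^3 .$$

Hence $\kappa>0.022$ when $a=2/3$, and $\kappa<0.0341$ when $a=1$. These bounds give

$$e(2/3)<0.995,\qquad e(1)>1.004 .$$

Thus Isogai's estimator with $a=2/3$ and suitable bandwidths beats the best Parzen–Rosenblatt estimator for all large $n$. No bandwidth sequence makes Yamato's estimator do so.

**EXAMPLE 3 (uniform kernel).** Let $p=1$ and $K=\frac121_{[-1,1]}$, and assume (R) with $\lambda=\frac12$, as for a piecewise smooth density with jumps. Then $r=\frac12$ and $q=2a$. Condition (K3) fails, but the minimum in (4.1.1) can still be found.

By Plancherel's theorem, $c(s,s')$ is proportional to the inner product of the smoothing errors of a unit step. Therefore

$$c(s,s')=3\int_0^\infty(1-x/s)_+(1-x/s')_+\,dx=\frac{3s}2-\frac{s^2}{2s'}\qquad(s\le s').$$

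Formula (4.1.7) gives $c_a(1,1)=q(2q+3)/\{(2q-1)(q+1)\}$. For $s\ge1$, splitting the integral for $c_a(1,s)$ at $t^{-1/2}=s$ gives

$$c_a(1,s)=s^{1-q}c_a(1,1)+q\int_1^s\Big(\frac{3x}2-\frac{qx^2}{2(q+1)s}\Big)x^{-q-1}dx .$$

Put $\gamma(s)=c_a(1,s)/c_a(1,1)$. Differentiating, we find

$$s^2\gamma'(s)=\frac12+\frac3{2q+3}\int_1^sx^{1-q}dx\ge\frac12\qquad(s\ge1),$$

so that $\gamma(s)\ge\frac32-\frac1{2s}$ for $s\ge1$. The same bound holds for $s<1$, because

$$\gamma(s)=s\gamma(1/s)\ge\frac{3s-s^2}2=\frac32-\frac1{2s}+\frac{(1-s)^3}{2s}.$$

Thus $\int\gamma\,d\nu\ge1$ whenever $I(\nu)=1$, and by (4.1.6) the unit mass at 1 is optimal. For all $a>\frac14$,

$$e(a)^2=\frac{4a^3(4a+3)}{(4a-1)^2(2a+1)} .$$

The optimal coefficient is the positive root $a^*\approx0.805$ of $32a^3+8a^2-16a-9=0$. We have $e(1)=\sqrt{28/27}\approx1.0184$ and $e(a^*)\approx1.0045$. The change of coefficient removes about three quarters of the loss against the nonsequential estimator.
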